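# A synchronisation transition for many weakly coupled random energy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple $M$ independent, identically distributed and completely frozen GREMs in pairs, with Gaussian couplings of variance of order $1/M$. We send to infinity first the size of the parts and then $M$. The overlap $q$ of each part keeps its law, and we determine the critical coupling $t_c$ below which the overlaps are independent and above which they are positively correlated. It always satisfies $2\le t_c\operatorname{Var}q\le 3$. When the parts are REMs, $t_c\operatorname{Var}q=3$ exactly when the temperature is at most $4/5$ of the freezing temperature, and at that point the transition changes from continuous to discontinuous.

**MSC:** 82B44, 60G55, 60K35.

## 1. Introduction

In a multipartite spin glass the overlaps of the different parts are typically nondecreasing functions of a single random variable. This is Panchenko's synchronisation [17]. Genovese and Tantari [11] exhibited it in a system of $M$ coupled generalised random energy models (GREMs), whose bipartite version goes back to [10]. There $M$ is fixed and the couplings are extensive.

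In this note we ask the question that Kuramoto [15] asked about oscillators. Suppose that each pair of parts interacts far too weakly to synchronise, but that there are many parts. Does synchronisation arise collectively, and at which coupling?

We use the following model. Fix $K\ge1$ and positive numbers $\varsigma_j,a_j,b_j$, $j\le K$, with $\sum_j b_j^2=1$. A configuration is $\sigma=(\sigma_1,\dots,\sigma_M)$, where $\sigma_\kappa=(\mu_{\kappa,1},\dots,\mu_{\kappa,K})$ and $1\le\mu_{\kappa,j}\le 2^{\varsigma_jN}$. Write $\ell_{\kappa,j}=(\mu_{\kappa,1},\dots,\mu_{\kappa,j})$. The Hamiltonian is

$$
H(\sigma)=-\sqrt N\sum_{\kappa,j}a_jJ^{\kappa,j}_{\ell_{\kappa,j}}-c\,W(\sigma),\qquad
W(\sigma)=\frac1{\sqrt M}\sum_{\kappa<\kappa'}\sum_{j,j'}b_jb_{j'}J^{\kappa,j,\kappa',j'}_{\ell_{\kappa,j}\ell_{\kappa',j'}},
$$

where all the $J$'s are independent standard Gaussians. Throughout we assume that the inverse freezing temperatures $\beta_j=\sqrt{2\varsigma_j\log2}/a_j$ are strictly increasing and that $\beta>\beta_K$. We set

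$$
x_j=\beta_j/\beta,\qquad t=\beta^2c^2 .
$$

The partial and total overlaps of two configurations are

$$
q_\kappa=\sum_{j:\ \ell_{\kappa,j}=\ell'_{\kappa,j}}b_j^2,\qquad R=\frac1M\sum_\kappa q_\kappa .
$$

Let $P_{M,t}$ be the limit as $N\to\infty$ of their disorder-averaged law under two Gibbs replicas, and $\langle\cdot\rangle_{M,t}$ its expectation.

Let $q$ denote the limiting overlap of an isolated GREM. Its distribution function $x(s)$ equals $x_j$ for $\sum_{i<j}b_i^2\le s<\sum_{i\le j}b_i^2$. Put $\bar q=\mathbb Eq$ and $V=\operatorname{Var}q$. For identical parts, synchronisation in the sense of [11] means $q_1=\dots=q_M$, that is, $\operatorname{Cov}(q_1,q_2)=V$.

Let $G$ be the Ruelle cascade on $\mathbb N^K$ with parameters $x_1,\dots,x_K$. Let $B_h(\alpha)$ be an independent centred Gaussian field with covariance $\min(h,h')\,q(\alpha,\alpha')$. Define

$$
Y_h=\int e^{B_h-h/2}\,dG,\qquad D(h)=\mathbb E\,Y_h\log Y_h,\qquad
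\frac1{t_c}=\sup_{h>0}\frac{4D(h)-2h\bar q}{h^2}. \tag{1.1}
$$

Our first result identifies $t_c$ as the synchronisation threshold.

**Theorem 1.** *For all $M$ and $t$, each $q_\kappa$ has the law of $q$ under $P_{M,t}$. Moreover:*

1. *If $t<t_c$, then for every $n$ the vector $(q_1,\dots,q_n)$ converges in law, as $M\to\infty$, to $n$ independent copies of $q$.*
2. *If $t>t_c$, then $\liminf_M\operatorname{Cov}(q_1,q_2)>0$.*

So above $t_c$ the total overlap keeps fluctuating, and we can ask how its range opens up. We call the transition *continuous* if for every $\varepsilon>0$ there is $\delta>0$ such that

$$
\lim_M P_{M,t}(|R-\bar q|>\varepsilon)=0\quad\text{for all }t\le t_c+\delta .
$$

We call it *discontinuous* if there is $\varepsilon>0$ such that

$$
\liminf_M\int_{t_c}^tP_{M,s}(|R-\bar q|>\varepsilon)\,ds>0\quad\text{for all }t>t_c .
$$

**Theorem 2.** *We have $2\le t_cV\le3$. Moreover:*

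1. *If $x_K\le4/5$, then $t_c=3/V$ and the transition is continuous.*
2. *If $x_1>4/5$, then $t_c<3/V$ and the transition is discontinuous.*
3. *If $K=1$, then $t_cV\to2$ as $x_1\to1$.*

Thus both constants are optimal, and for REMs the first two cases cover the whole frozen phase. For GREMs with $x_1\le4/5<x_K$ we do not determine the order of the transition.

The earlier work closest to ours has a fixed number of parts. Bolthausen and Kistler [4,5] treated extensive couplings. Arguin and Kistler [2] showed that a coupling of variance of order $\log N$ already makes two REMs ultrametric. Engler and Ko [9] recently obtained synchronisation in multi-species models from an enrichment by a cascade. Bunin [8] studies a different collective effect, the locking of extensively coupled copies of one and the same REM along a chain.

The value $3/V$ is the de Almeida–Thouless point [3] of our model. Such a point need not be the true threshold: it is exact for the Sherrington–Kirkpatrick model in a uniform field, by a recent theorem of Lopatto [16], while its natural generalisation fails for some mixed $p$-spin models [21]. A change of order is also predicted for the Potts glass at four states [12]. Theorem 2 locates such a change rigorously in a model whose spins have infinitely many states.

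The proof of Theorem 1 adapts Guerra's interpolation [13], Talagrand's two-replica bound [20, Ch. 13] and the cavity method [1]. The main new step is in Theorem 2, where we reduce $D$ to a Fokker–Planck equation on $[0,1]$ and obtain an inequality that is sharp at $4/5$.

## 2. More on the Model

For REMs ($K=1$) the overlap takes the values $0$ and $1$, and $V=x_1(1-x_1)$. In terms of the coupling constant $c$, the two theorems read as follows.

| $\beta$ | critical value of $c^2\beta_1(\beta-\beta_1)$ | transition |
|---|---|---|
| $\beta_1<\beta<\frac54\beta_1$ | in $[2,3)$, tending to $2$ as $\beta\downarrow\beta_1$ | discontinuous |
| $\beta\ge\frac54\beta_1$ | $3$ | continuous |

We return to general $K$. At $c=0$ the overlap arrays converge, as $N\to\infty$, to those of $M$ independent cascades $G_1,\dots,G_M$ [7,19]. The coupling reweights the Gibbs measure by $e^{\sqrt tW}$, where $W$ is an independent Gaussian field with covariance

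$$
\frac1M\sum_{\kappa<\kappa'}q_\kappa q_{\kappa'}=\frac M2R^2-\frac1{2M}\sum_\kappa q_\kappa^2 . \tag{2.1}
$$

This is bounded in $N$. Averages under such a reweighted measure are continuous functionals of the law of the unperturbed overlap arrays, as one sees by truncating $W$ and approximating the inverse normalisation by polynomials [18, Ch. 1]. Hence $P_{M,t}$ is the law of the overlaps under the Gibbs measure

$$
Z^{-1}e^{\sqrt tW}\,d\mathbf G,\qquad \mathbf G=G_1\otimes\dots\otimes G_M .
$$

From now on we work with this measure.

We use three properties of cascades, for which see [6] and [18, Chs. 2 and 4]. Attach i.i.d. marks to the vertices of the tree. Let $X(\alpha)$ be a fixed function of the $K$ marks on the path to the leaf $\alpha$, with $\mathbb Ee^X<\infty$.

* **Recursion.** $\mathbb E\log\int e^XdG=X_0$, where $X_K=X$ and $X_{j-1}=x_j^{-1}\log\mathbb E_je^{x_jX_j}$. Here $\mathbb E_j$ integrates the $j$-th mark.
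* **Invariance.** Up to a relabelling of the tree, the normalised measure proportional to $e^XdG$ has the law of $G$.
* **Ghirlanda–Guerra identities.** For the overlaps $q^{ab}$ of independent samples from $G$,
$$
\mathbb E\,q^{12}q^{13}=\bar q^2+V/2,\qquad \mathbb E\,q^{12}q^{34}=\bar q^2+V/3 .
$$

In particular,

$$
\mathbb E\log\int e^{B_h}dG=\frac h2\sum_jx_jb_j^2=\frac h2(1-\bar q). \tag{2.2}
$$

The first assertion of Theorem 1 follows from invariance. Condition on everything that does not involve part $\kappa$, and take as the mark of a vertex of its tree the family of all couplings attached to that vertex. The marginal of $\sigma_\kappa$ is then a reweighting of $G_\kappa$ of the above form.

Let $G^h$ be $G$ reweighted by $e^{B_h}$, and let $\tilde G^h$ be the same $G$ reweighted by an independent copy of $B_h$. Define two laws for the overlap by

$$
\rho_h^+=\mathbb E\big[Y_h\,(G^h\otimes G^h)(q\in\cdot)\big],\qquad
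\rho_h^-=\mathbb E\big[(G^h\otimes\tilde G^h)(q\in\cdot)\big].
$$

They are continuous in $h$ and equal the law of $q$ at $h=0$. Call their means $\Gamma_\pm(h)$.

**Lemma 1.** *We have $2D'=\Gamma_+$, and $\Gamma_+(h)=\bar q+hV/3+o(h)$ as $h\to0$. For every $h>0$ we have $\Gamma_-(h)>\bar q-hV/3$. In particular $t_c\le3/V$.*

*Proof.* Represent the leaves by unit vectors $e(\alpha)$ of a Hilbert space, with scalar products $q(\alpha,\alpha')$. Then $B_h(\alpha)=\mathbf B_h\cdot e(\alpha)$ for a cylindrical Brownian motion $\mathbf B$. Let $m_h$ and $\Sigma_h$ be the mean and the covariance operator of $e$ under $G^h$. By invariance and the Ghirlanda–Guerra identities,

$$
\mathbb E|m_h|^2=\bar q,\qquad
\mathbb E\|\Sigma_h\|_{HS}^2=\mathbb E\big[(q^{12})^2-2q^{12}q^{13}+q^{12}q^{34}\big]=V/3 .
$$

Itô's formula gives $dY=Y\,m\cdot d\mathbf B$ and $dm=\Sigma\,(d\mathbf B-m\,dh)$. Therefore

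$$
2D'=\mathbb E\,Y_h|m_h|^2=\Gamma_+,\qquad \Gamma_+'=\mathbb E\,Y_h\|\Sigma_h\|_{HS}^2,
$$

and the last quantity tends to $V/3$ as $h\to0$. Letting $h\to0$ in (1.1) gives $t_c\le 3/V$.

Given $G$, the derivative of $m_h$ with respect to $\mathbf B_h$ is $\Sigma_h$. The Gaussian Poincaré inequality thus yields

$$
\bar q-\Gamma_-(h)=\mathbb E\big|m_h-\mathbb E[m_h\mid G]\big|^2\le hV/3 .
$$

The inequality is strict because $m_h$ is bounded and nonconstant, hence not affine in $\mathbf B_h$. ∎

Finally we introduce the free energy and the variance of the total overlap,

$$
A_M(t)=\frac1M\mathbb E\log Z,\qquad
S_M(t)=\langle(R-\bar q)^2\rangle_{M,t}=\operatorname{Cov}(q_1,q_2)+O(1/M).
$$

Since $\langle R\rangle_{M,t}=\bar q$, Gaussian integration by parts and (2.1) give

$$
A_M'(t)=\tfrac14\big(1-\bar q^2-S_M(t)\big)+O(1/M).
$$

By (2.1) and the convexity of the square, the Guerra–Toninelli interpolation [14] shows that $MA_M$ is superadditive up to a bounded error. So $A=\lim A_M$ exists, and

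$$
\Delta(t):=\frac t4(1-\bar q^2)-A(t)=\lim_M\frac14\int_0^tS_M(s)\,ds \tag{2.3}
$$

is nondecreasing and Lipschitz.

The functions $A_M$ are convex in $\sqrt t$. Hence for $t>0$ the right derivative $\Delta'_+$ exists and is right-continuous, and

$$
\liminf_MS_M(t)\ge4\Delta_+'(t). \tag{2.4}
$$

For the same reason, $S_M(t_M)\to4\Delta'(t)$ whenever $t_M\to t$ and $\Delta$ is differentiable at $t$.

## 3. Proof

### 3.1. The interpolation bound

Set

$$
\Phi(t,h)=h\bar q+\frac{h^2}{2t}-2D(h).
$$

By (1.1), $\Phi(t,h)\ge\frac{h^2}2(1/t-1/t_c)$. If $t>t_c$, then $\Phi(t,h)<0$ for some $h$.

Fix $T$ and let $0<t\le T$. For a law $\rho$ on the $K+1$ values of $q$, with mean $u$, put $h=t|u-\bar q|$ and

$$
I(t,\rho)=\begin{cases}\max\{2\|\rho-\rho_h^+\|^2,\ c_T\,\Phi(t,h)_+^2\},&u\ge\bar q,\\[2pt] 2\|\rho-\rho_h^-\|^2,&u<\bar q.\end{cases}
$$

Here $\|\cdot\|$ is the total variation distance, so that $\|\rho-\rho_h^\pm\|\ge|u-\Gamma_\pm(h)|$. Let $\rho_M$ be the empirical law of $(q_1,\dots,q_M)$.

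**Lemma 2.** *If $t>t_c$, then $\Delta(t)>0$. Moreover, for a suitable $c_T>0$ and all $0<t\le T$ and $\eta>0$,*

$$
\lim_MP_{M,t}\big(I(t,\rho_M)>2\Delta(t)+\eta\big)=0. \tag{3.1}
$$

*Proof.* We treat $r=1$ and $r=2$ replicas together. For $r=1$, let $u\ge\bar q$ be a free parameter. For $r=2$, restrict all integrals to the pairs with $\rho_M=\rho$, let $u$ be the mean of $\rho$, and call $Z_\rho$ the restricted partition function. All the fields $B$ with superscripts below are independent copies of $B$.

*The case $u\ge\bar q$.* Let $h=t(u-\bar q)$ and $0<n<r$. Let $(w_\gamma)$ be a one-level cascade with parameter $n/r$, and put

$$
X(\sigma,\gamma)=\sum_\kappa\big[B^\kappa_{t\bar q}(\sigma_\kappa)+B^{\kappa,\gamma}_h(\sigma_\kappa)\big].
$$

Its covariance is $MtQR$, where $Q=u$ for equal indices $\gamma$ and $Q=\bar q$ otherwise. Consider

$$
\varphi(s)=\frac1M\mathbb E\log\sum_\gamma w_\gamma\int\exp\sum_{a\le r}\big[\sqrt{st}\,W(\sigma^a)+\sqrt{1-s}\,X(\sigma^a,\gamma)\big]\,d\mathbf G^{\otimes r}.
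$$

By invariance, two sampled indices differ with probability $n/r$. Integrating by parts and using $R^2-2QR\ge-Q^2$, we obtain, up to $O(1/M)$,

$$
\begin{aligned}
\varphi'(s)&\le\frac t4\Big[r(1-2u)-r(r-1)u^2+r^2\Big(u^2-\frac nr(u^2-\bar q^2)\Big)\Big]\\
&=\frac{rt}4\big[(1-u)^2-n(u^2-\bar q^2)\big].
\end{aligned}
$$

For $r=2$, choose a function $f$ with values in $[0,4]$ and bound the indicator of $\{\rho_M=\rho\}$ by $\exp\sum_\kappa(f(q_\kappa)-\int fd\rho)$. For $r=1$, take $f=0$. At $s=0$ the parts then decouple. The recursion for $(w_\gamma)$, formula (2.2), invariance under the field $B^\kappa_{t\bar q}$ and Jensen's inequality give

$$
\varphi(0)\le\frac r2\big[t\bar q(1-\bar q)+h\big]+\Lambda,\qquad
\Lambda:=\frac rn\log\mathbb E\Big[Y_h^n\Big(\int e^{f(q)}d(G^h)^{\otimes2}\Big)^{n/2}\Big]-\int fd\rho .
$$

Since $\frac t2(u^2-\bar q^2)=\Phi+2D$, adding the two bounds yields

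$$
\varphi(1)\le\frac{rt}4(1-\bar q^2)-\frac r2(n-1)(\Phi+2D)+\Lambda+O(1/M). \tag{3.2}
$$

First take $f=0$. We have $\mathbb EY_h=1$ and $\mathbb EY_h^2\le e^h$. Taylor's formula in $n$ therefore gives

$$
\Lambda\le r(n-1)D+C(n-1)^2\qquad\text{for }|n-1|\le1/2,
$$

with $C$ locally bounded in $h$. So $\varphi(1)$ exceeds $\frac{rt}4(1-\bar q^2)$ by at most

$$
-\tfrac r2(n-1)\Phi+C(n-1)^2+O(1/M).
$$

If $r=1$ and $\Phi<0$, a value of $n$ slightly below $1$ proves $\Delta(t)>0$. If $r=2$ and $\Phi>0$, optimising over $n>1$ gains $c_T\Phi^2$.

Next take $r=2$ and $n=1$. By Cauchy–Schwarz,

$$
\Lambda\le\log\int e^fd\rho_h^+-\int fd\rho .
$$

Let $f=4\|\rho-\rho_h^+\|\mathbf 1_E$, where $\rho(E)-\rho^+_h(E)=\|\rho-\rho_h^+\|$. Hoeffding's lemma gives $\Lambda\le-2\|\rho-\rho_h^+\|^2$.

*The case $u<\bar q$, $r=2$.* Drop $\gamma$, let $h=t(\bar q-u)$, and give replica $a$ the field $\sum_\kappa[B^\kappa_{tu}+B_h^{\kappa,a}]$. Now $Q=\bar q$ for equal replica labels and $Q=u$ for different ones. The same computation gives

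$$
\varphi'\le\tfrac t2(1-\bar q)^2+O(1/M),\qquad
\varphi(0)\le t\bar q(1-\bar q)+\log\int e^fd\rho_h^--\int fd\rho ,
$$

and we choose $f$ as before. In both cases, therefore,

$$
\frac1M\mathbb E\log Z_\rho\le\frac t2(1-\bar q^2)-I(t,\rho)+O(1/M). \tag{3.3}
$$

*Concentration.* The interpolation can be performed conditionally on $\mathbf G$. The resulting bound on $\varphi(0)$ is then $-\int fd\rho$ plus an average of $M$ i.i.d. functions of the $G_\kappa$. These take values in $[0,4+2T]$, and it is their mean that we estimated above. By Hoeffding's inequality, (3.3) holds for $\mathbb E[\log Z_\rho\mid\mathbf G]$ with an extra error $\eta/8$, except with exponentially small probability.

Deleting the couplings of part $\kappa$ lowers $\mathbb E[\log Z\mid\mathbf G]$ by an amount in $[0,t/2]$ and removes its dependence on $G_\kappa$. So this quantity has bounded differences and concentrates too.

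Given $\mathbf G$, Gaussian concentration applies to $\log Z$ and $\log Z_\rho$, with variance of order $M$. Altogether,

$$
Z_\rho/Z^2\le\exp M\big(2\Delta(t)-I(t,\rho)+\eta/2\big)
$$

outside an event of exponentially small probability, uniformly in $\rho$. There are at most $(M+1)^K$ values of $\rho_M$, and (3.1) follows. ∎

### 3.2. Proof of Theorem 1

We first record a local bound. Let $t\le t_1<3/V$. By Lemma 1 there are $h_0,c_0>0$, depending only on $t_1$ and on the law of $q$, such that

$$
I(t,\rho)\ge c_0(u-\bar q)^2\qquad\text{if }u\le\bar q\ \text{ or }\ h\le h_0. \tag{3.4}
$$

Indeed, for $u<\bar q$ we have $\Gamma_-(h)-u\ge(1-t_1V/3)(\bar q-u)$. For $u>\bar q$, choose $\lambda\in(V/3,1/t_1)$ and $h_0$ such that $\Gamma_+(h)\le\bar q+\lambda h$ on $[0,h_0]$. Then $u-\Gamma_+(h)\ge(1-t_1\lambda)(u-\bar q)$.

*Below the threshold.* Let $t\le t_1<t_c$. For $h\ge h_0$ we have $\Phi(t,h)\ge\frac{h_0^2}2(1/t_1-1/t_c)$. After decreasing $c_0$, the bound (3.4) thus holds for every $\rho$. By (3.1),

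$$
\limsup_MS_M(t)\le2\Delta(t)/c_0 .
$$

Together with (2.3) and Gronwall's lemma, this gives $\Delta=0$ on $[0,t_1]$.

It follows that $R\to\bar q$ in probability. By (3.1) and the continuity of $\rho_h^\pm$, the empirical law $\rho_M$ converges in probability to the law of $q$. The $q_\kappa$ are exchangeable, so point 1 follows.

*Above the threshold.* We know that $\Delta(t)>0$. By (2.4), it suffices to prove

$$
\Delta(t)\le C(t)\sqrt{\Delta_+'(t)}. \tag{3.5}
$$

Add one part to the system, keeping the variance $t/M$ of each pair coupling fixed. Let $\mathcal G$ be the Gibbs measure of the first $M$ parts. Then $\mathbb E\log Z$ increases by

$$
\mathbb E\log\int e^{\sqrt t\,U(\sigma,\alpha)}\,d\mathcal G(\sigma)\,dG(\alpha),
$$

where $U$ is an independent Gaussian field with covariance $Rq$.

Interpolate by means of $X=\sqrt{st}\,U+\sqrt{1-s}\,B_{t\bar q}$. At $s=0$ the value is $\frac t2\bar q(1-\bar q)$. The derivative in $s$ is $\frac t2(1-\bar q)$ minus $\frac t2$ times the average of $(R-\bar q)q$ under the measure reweighted by $e^X$.

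By Jensen's inequality, $(\int e^X)^{-2}\le(\int e^{-X})^2$. Since $X$ has variance at most $t$, this last average is at most $e^{8t}\langle|R-\bar q|\rangle_{M,t}$. So the increment is at least

$$
\frac t2(1-\bar q^2)-\frac t2e^{8t}\sqrt{S_M(t)} .
$$

Sum these increments from $M$ to $\lfloor(1+\eta)M\rfloor$ parts, with $\eta\le1$. Along the way the parameter runs from $t$ to $(1+\eta)t$. Divide by $M$ and let $M\to\infty$. By the remark after (2.4) and dominated convergence,

$$
\eta\Delta(t)\le(1+\eta)\Delta\big((1+\eta)t\big)-\Delta(t)\le C(t)\int_0^\eta\sqrt{\Delta_+'\big((1+s)t\big)}\,ds .
$$

Dividing by $\eta$ and letting $\eta\to0$ proves (3.5), and hence point 2. ∎

### 3.3. A formula for $D$

Fix $h>0$. For $0<\tau\le h$ set

$$
\xi(\tau)=x(1-\tau/h),\qquad\omega(\tau)=\int_0^\tau(1-\xi).
$$

The step function $\xi$ decreases from $x_K$ to $x_1$. The usual formulas for the mean and the variance in terms of the distribution function give

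$$
\omega(h)=h\bar q,\qquad
\int_0^h\xi\omega\,d\tau=h^2\iint_{s<s'}x(s)\big(1-x(s')\big)\,ds\,ds'=\frac{h^2V}2. \tag{3.6}
$$

Let $F(0,v)=\log(1+e^v)$. On an interval $(\tau_0,\tau]$ where $\xi$ is constant, define

$$
F(\tau,v)=\xi^{-1}\log\mathbb E\exp\xi F(\tau_0,v+\mathcal N),
$$

where $\mathcal N$ is Gaussian with variance $\tau-\tau_0$ and mean $-(\tau-\tau_0)/2$. By the cascade recursion, $F(h,v)=\mathbb E\log(1+e^vY_h)$.

The function $\phi=\partial_vF$ solves Burgers' equation

$$
\partial_\tau\phi=\tfrac12(\phi_{vv}-\phi_v)+\xi\phi\phi_v . \tag{3.7}
$$

The recursion preserves the following three properties.

* $F_{vv}>0$.
* $F$ is a smooth function of $y=e^v\in[0,\infty)$, with derivatives of polynomial growth, and $F=y+O(y^2)$ at $0$. This follows by differentiating under the expectation, since $\mathbb Ee^{\mathcal N}=1$. The bounds are uniform for bounded $h$.
* $F(\tau,v)=F(\tau,\omega-v)+v-\omega/2$. This follows by shifting the mean of $\mathcal N$ by $\xi(\tau-\tau_0)$.

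We now apply the classical hodograph transformation, taking $z=\phi\in(0,1)$ as the independent variable. Let $v(\tau,z)$ be the inverse function, and let primes denote derivatives in $z$. Put

$$
p=z(1-z),\qquad w=\phi_v,\qquad k=-\tfrac12w''-\xi,\qquad\psi=v-\log\frac z{1-z}.
$$

By the three properties, $w$ is smooth on $[0,1]$ and symmetric about $1/2$, with $w(0)=0$ and $w'(0)=1$. Hence $\int_0^1k\,dz=1-\xi$. Initially $w=p$, $k=1-x_K$ and $\psi=0$.

Since $\phi_{vv}=ww'$ and $v'=1/w$, equation (3.7) becomes

$$
\partial_\tau\psi=\tfrac12(1-w')-\xi z=\int_0^zk,\qquad
\partial_\tau w=-w^2k,\qquad
\partial_\tau k=\tfrac12(w^2k)'' \tag{3.8}
$$

between the jumps of $\xi$. At a jump, $k$ increases by a constant, equal to the jump of $1-\xi$.

**Lemma 3.** *The function $k$ is nonnegative, and it is nonincreasing in $z$ on $[0,1/2]$. Moreover,*

$$
\xi p\le w\le p,\qquad 0\le\psi\le\omega,\qquad \psi(z)+\psi(1-z)=\omega .
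$$

*Proof.* In the equation for $k$, the coefficients of $k''$ and $k'$ vanish at $z=0$ and $z=1$, and the coefficient of $k$ is bounded. The weak maximum principle therefore applies on $[0,1]$ without boundary conditions, and gives $k\ge0$.

By (3.8) and symmetry, this implies $w\le p$ and the assertions on $\psi$. It also gives $w''\le-2\xi$, so that $w\ge\xi p$ and $w'\ge0$ on $[0,1/2]$.

Differentiating (3.8), we find that $\ell=k'$ satisfies

$$
\partial_\tau\ell=\tfrac12w^2\ell''+\tfrac32(w^2)'\ell'+\big[\tfrac32(w^2)''-2wk\big]\ell-6w'(k+\xi)k .
$$

The last term is nonpositive on $[0,1/2]$. The function $\ell$ vanishes initially and at $z=1/2$, and it is unaffected by the jumps. The coefficients of $\ell''$ and $\ell'$ vanish at $z=0$. The maximum principle gives $\ell\le0$ on $[0,1/2]$. ∎

Let $g(s)=e^{-s}-1+s$, and define

$$
\nu(\tau)=\int_0^1kp\,dz,\qquad
\Theta(\tau)=\int_0^\tau\nu+2\int_0^1(1-z)\,g(\psi)\,dz-\frac\omega6 .
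$$

By (3.8) and two integrations by parts, between jumps we have

$$
\partial_\tau\nu=-\int_0^1w^2k\,dz. \tag{3.9}
$$

At a jump, $6\nu$ increases by the jump of $1-\xi$.

**Lemma 4.** *For every $h>0$,*

$$
2D(h)=h\bar q+\frac V6h^2-\int_0^h\xi\,\Theta\,d\tau. \tag{3.10}
$$

*Proof.* Start from the identity

$$
Y\log Y=\int_0^\infty\Big(\frac Y{1+s}-\frac Y{Y+s}\Big)ds .
$$

Using $\mathbb EY_h=1$ and substituting $s=e^{-v}$, we get

$$
D(h)=\int_{\mathbb R}e^{-v}\big(\phi(0,v)-\phi(h,v)\big)\,dv .
$$

Now use (3.7). The linear terms form an exact derivative, and $e^{-v}\phi_v$ tends to $1$ at $-\infty$ and to $0$ at $+\infty$. In the nonlinear term, $ze^{-v}=(1-z)e^{-\psi}$. Thus

$$
-2\int_{\mathbb R}e^{-v}\partial_\tau\phi\,dv=1-2\xi\int_0^1(1-z)e^{-\psi}dz ,
$$

and so

$$
2D(h)=h\bar q+\int_0^h\xi\cdot2\int_0^1(1-z)(1-e^{-\psi})\,dz\,d\tau .
$$

By (3.8) and the symmetry of $k$,

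$$
\partial_\tau\,2\int_0^1(1-z)\psi\,dz=\int_0^1(1-z)^2k\,dz=\int_0^1\Big(\frac12-p\Big)k\,dz=\frac{1-\xi}2-\nu .
$$

Since $1-e^{-\psi}=\psi-g(\psi)$, we obtain

$$
2\int_0^1(1-z)(1-e^{-\psi})\,dz=\frac\omega3-\Theta .
$$

The lemma follows from (3.6). ∎

### 3.4. Proof of Theorem 2

We have $\Theta\ge-\omega/6$, so (3.10) and (3.6) give $2D(h)\le h\bar q+Vh^2/4$. This is the bound $t_cV\ge2$. The bound $t_cV\le3$ is in Lemma 1.

*Point 1.* Assume $x_K\le4/5$, so that $1-\xi\ge1/5$. We claim that $\Theta(\tau)>0$ for all $\tau>0$.

We have $\int_0^1p\,dz=1/6$ and $\int_0^1p^2dz=1/30$, hence $\int_0^1p\,(1/5-p)\,dz=0$. By Lemma 3, $k$ is a nonincreasing function of $p$. If $k_*$ is its value at $p=1/5$, then

$$
\int_0^1k\,p\,(1/5-p)\,dz=\int_0^1(k-k_*)\,p\,(1/5-p)\,dz\ge0 .
$$

Together with (3.9) and $w\le p$, this gives

$$
\partial_\tau\nu\ge-\nu/5\ge-(1-\xi)\nu .
$$

So $6\nu e^\omega$ starts at $1-x_K$, is nondecreasing between jumps, and at each jump gains at least the jump of $1-\xi$. Hence $6\nu\ge(1-\xi)e^{-\omega}$, and

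$$
\int_0^\tau\nu\ge\frac{1-e^{-\omega}}6. \tag{3.11}
$$

Next, the function $g(s)/s^2=\int_0^1(1-a)e^{-as}da$ is strictly decreasing, and $\psi$ runs continuously from $0$ to $\omega$ as $z$ runs over $[0,1]$. Symmetrising in $z$, we find

$$
2\int_0^1(1-z)g(\psi)\,dz>\frac{g(\omega)}{\omega^2}\int_0^1\big[(1-z)\psi^2+z(\omega-\psi)^2\big]dz\ge\frac{g(\omega)}6. \tag{3.12}
$$

The last step holds because the bracket is at least $p\,\omega^2$. The right-hand sides of (3.11) and (3.12) add up to exactly $\omega/6$, which proves the claim.

By (3.10), $2D(h)<h\bar q+Vh^2/6$ for all $h>0$. Therefore $t_c=3/V$, and $\Phi(t_c,h)>0$ for all $h>0$. By Lemma 1, at $t=t_c$ we also have $\Gamma_-(h)>u$ for every $u<\bar q$.

Fix $\varepsilon>0$. By continuity and compactness, $I(t,\rho)$ is bounded below by a positive constant for $|u-\bar q|\ge\varepsilon$ and $t$ near $t_c$. On the other hand, $\Delta(t)\to\Delta(t_c)=0$ as $t\downarrow t_c$. By (3.1), the transition is continuous.

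*Point 2.* Let $h\to0$. By (3.8) and the uniform smoothness of $w$, we have, uniformly in $\tau\le h$ and $z$,

$$
w=p+O(h),\qquad k=1-\xi+O(h),\qquad\psi=\omega z+O(h^2).
$$

Then (3.9) gives $\nu=(1-\xi)/6-\omega/30+O(h^2)$. Consequently

$$
\Theta(\tau)=\frac{\omega^2}{12}-\frac1{30}\int_0^\tau\omega+O(h^3)=\frac16\int_0^\tau\Big(\frac45-\xi\Big)\omega+O(h^3).
$$

Suppose that $x_1>4/5$. Since $\xi\ge x_1$ and $\omega(\tau)\ge(1-x_K)\tau$, the integral $\int_0^h\xi\Theta\,d\tau$ is negative for small $h$. By (3.10), $t_c<3/V$.

Choose $t_1\in(t_c,3/V)$. Take $h_0,c_0$ as in (3.4), and let $\varepsilon=h_0/t_1$. By (3.1), for $s\le t_1$,

$$
S_M(s)\le2\Delta(s)/c_0+P_{M,s}(|R-\bar q|>\varepsilon)+o(1).
$$

Suppose that, for some $t>t_c$, the integral $\int_{t_c}^tP_{M,s}(|R-\bar q|>\varepsilon)\,ds$ tended to zero along a subsequence. Then (2.3) and Gronwall's lemma would give $\Delta=0$ on $[t_c,\min(t,t_1)]$, contradicting Lemma 2. So the transition is discontinuous.

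*Point 3.* Let $K=1$ and write $x=x_1$. By (3.9), the bound $w\ge xp$ and Cauchy–Schwarz,

$$
\partial_\tau\nu\le-\frac{x^2\nu^2}{1-x},\qquad\text{so}\qquad\nu\le\frac{1-x}{6+x^2\tau}.
$$

Also $g(\psi)\le\omega^2/2$. Take $h=(1-x)^{-1/2}$. As $x\to1$ we have, uniformly in $\tau\le h$,

$$
\Theta+\frac\omega6\le\frac{1-x}{x^2}\log(1+h)+\frac{(1-x)^2h^2}2=o\big((1-x)h\big).
$$

Since $V=x(1-x)$, formulas (3.10) and (3.6) give

$$
2D(h)-h\bar q\ge\big(\tfrac14-o(1)\big)Vh^2 .
$$

Hence $\limsup t_cV\le2$, and the proof is complete. ∎
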